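# Uncomputable Deadbeat Horizons, Margins and Decay Rates for Linear Parameter-Varying Systems with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadbeat Robust Model Predictive Control (DRMPC) for linear parameter-varying (LPV) systems uses a preview of the parameter to cancel each disturbance within a finite deadbeat horizon. This paper asks up to which parameter range such a horizon exists, and how fast any controller with preview can make the state decay. The plants are discrete-time and affine in the parameter, with rational data. The parameter varies arbitrarily in a polytope, and the preview is exact. Without preview, the existence of a deadbeat controller is decidable and the best decay rate is computable. With one step of preview, neither is true. The positive numbers that occur as critical parameter ranges are exactly the lower semicomputable reals, and those that occur as best decay rates are exactly the upper semicomputable reals. In particular, one fixed plant is deadbeat with one step of preview below an uncomputable range, and from that range on it cannot be stabilized even with unlimited preview. Finiteness of the deadbeat horizon is undecidable for three states. With a longer but fixed preview, all these decay rates already occur for one input, one parameter and a constant input matrix. In contrast, generic plants with $n$ states, $m$ inputs and $p<m$ parameters have a deadbeat horizon of at most $\lceil n/(m-p)\rceil$, and this bound is sharp.

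**Index Terms:** Model Predictive Control, linear parameter-varying systems, deadbeat control, preview, computability

## I. Introduction

In many applications of LPV control, the scheduling parameter is known some steps ahead. Model Predictive Control (MPC) is a natural way to use this knowledge [3]. The LPV-DRMPC scheme of Schildbach and Abbas [1], which builds on [2], uses it to plan inputs that cancel a disturbance after $M$ steps, so that no robust invariant terminal set is needed. The scheme requires the $M$-step controllability matrix to have full rank along the predicted schedule, and [1] assumes that this happens for some $M\le n$.

For a given $M$, the rank condition can be checked over all schedules. If it fails, the designer can lengthen the horizon, reduce the parameter range, or settle for exponential decay. It is therefore important to know whether some horizon works, over which range, and which decay rate is possible otherwise.

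For finitely many parameter values, the existence of a uniform horizon is decidable [4], and there are hierarchies of matrix inequalities for control with preview [5]. Deadbeat stabilization of such systems without preview is studied in [6]. Known undecidable problems include the boundedness of matrix products [7], reachability with nonconvex input sets [8], and the stability of a given linear MPC loop [9]. The result of [7] concerns the borderline value of the joint spectral radius, a number that can still be computed to any accuracy. This paper shows that a continuous parameter with preview is harder, because the design limits themselves can be uncomputable numbers.

The proofs use plants that lose controllability exactly along the solutions of a prescribed polynomial recursion. A schedule may start anywhere, so the recursion cannot be given an initial condition. The closest earlier work is on the mortality of piecewise affine maps [10], where this obstacle is overcome by Hooper's theorem [11]. That route is followed here for the three-state result. For the main result, the recursion is driven by the minimal Turing machine of Cassaigne, Ollinger and Torres-Avilés [12], who also used it as a host for other computations. Its dense orbits force every solution through all instances of a Diophantine test. The form of the resulting characterization is modeled on the theorem of Hochman and Meyerovitch about entropies of multidimensional shifts [13].

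For affine plants with rational data, arbitrary parameter variation and exact preview, the results are: (1) a characterization of all positive critical ranges and best decay rates, with uncomputable examples (Theorem 12 and Corollary 13); (2) undecidability of the finiteness of the deadbeat horizon for three states (Theorem 14); (3) the same decay rates, and undecidability of deadbeat control, for one input, one parameter and a fixed longer preview (Theorem 15); (4) positive results without preview (Theorem 11) and for generic plants with more inputs than parameters (Theorem 17). The dimensions in (1) and (3) are absolute constants, which are large and are not evaluated.

## II. Background

### A. Terminology and Notation

The non-negative integers are denoted $\mathbb Z_{0+}$. A vector $v$ has components $v[i]$ and Euclidean norm $\|v\|$, and $e_1$ is the first unit vector. A polynomial is **multi-affine** if it is affine in each variable separately.

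A real number is **upper (lower) semicomputable** if it is the infimum (supremum) of a computable sequence of rationals. It is **computable** if it is both, that is, if an algorithm approximates it to any prescribed accuracy. The number $1+\sum_e4^{-e}$, summed over the indices $e\ge1$ of all halting programs, is lower semicomputable but not computable.

Let $\mathbb I=[r_-,r_+]\times[\lambda_-,\lambda_+]$ be a possibly degenerate rectangle with positive rational corners. Each $t\in\mathbb Z_{0+}^4$ describes the open disc
$$\bigl\{\xi\in\mathbb R^2:\ \|(t[4]+1)\,\xi-(t[1],t[2])\|^2<t[3]\bigr\}.$$
A set $\mathbb E\subseteq\mathbb I$ is **effectively closed** if it is obtained from $\mathbb I$ by removing the discs enumerated by some program. The following examples are used below:

- $[\alpha,r_+]\times\{\lambda_+\}$, for a lower semicomputable $\alpha\in[r_-,r_+]$;
- $\{r_+\}\times[\lambda_-,\alpha]$, for an upper semicomputable $\alpha\in[\lambda_-,\lambda_+]$;
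- the set that is empty if a given program halts, and is a given rational point otherwise.

### B. Control System

Consider the plant
$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and matrices $A(\theta),B(\theta)$ that are affine in $\theta\in\mathbb R^p$. A **schedule** is an arbitrary sequence $\theta_0,\theta_1,\dots$ in a nonempty compact set $\Theta$. Write $\Theta_r=[-r,r]^p$.

**Assumption 1 (rational data).** Except in Section V-D, the coefficients of $A$ and $B$ are rational. In all statements about computability, $\Theta$ is a polytope with rational vertices.

**Definition 2 (deadbeat horizon and margin).** With $A_k=A(\theta_k)$ and $B_k=B(\theta_k)$, let
$$\mathcal P_M=\bigl[\,A_{M-1}\cdots A_1B_0\ \big|\ \cdots\ \big|\ A_{M-1}B_{M-2}\ \big|\ B_{M-1}\,\bigr].$$
The *deadbeat horizon* $M(\Theta)$ is the least $M$ such that $\mathcal P_M$ has rank $n$ for every schedule, or $\infty$ if there is none. The *margin* is $r^\star=\sup\{r\ge0: M(\Theta_r)<\infty\}$.

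This is the horizon of [1], required uniformly over the schedules. The matrix $\mathcal P_M$ is rank deficient exactly if there are row vectors $y_0,\dots,y_M$ with $y_M\ne0$ and
$$y_{k+1}B_k=0,\qquad y_k=y_{k+1}A_k\qquad(0\le k<M).\tag{2}$$

**Definition 3 (control with preview).** For $d\in\{-1,0,1,\dots,\infty\}$, a *controller with preview $d$* chooses $u_k$ as an arbitrary function of $k$, $x_0$ and $\theta_0,\dots,\theta_{k+d}$.

(a) It *achieves the rate* $\lambda>0$ if, for some $C$, the bound $\|x_k\|+\|u_k\|\le C\lambda^k\|x_0\|$ holds for all $k$, $x_0$ and schedules. The infimum of the achievable rates is $\rho_d(\Theta)$.

(b) It is *deadbeat* if, for some $C$ and $T$, one has $\|u_k\|\le C\|x_0\|$ for $k<T$ and $x_T=0$, for all $x_0$ and schedules. The plant is then called *deadbeat with preview $d$*, and $\rho_d(\Theta)=0$.

The value $d=-1$ is the Robust Case of [1], and $d=0$ is ordinary gain scheduling. The values $d\ge1$ correspond to the LPV Case of [1] with exact predictions. Clearly $\rho_d$ is non-increasing in $d$. Constraints, disturbances and prediction errors are discussed in Remark 7.

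### C. Tools from Computability Theory

A configuration $(q,\ell,a,\omega)$ of a Turing machine with symbols $0,\dots,\gamma-1$ consists of the state $q$, the scanned symbol $a$, and the infinite words $\ell$ and $\omega$ to the left and right of the head, both read outwards. If the machine writes $b$, the next configuration $(q',\ell',a',\omega')$ satisfies
$$\ell'=b\ell,\quad\omega=a'\omega'\quad\text{(move right)},\qquad\qquad \ell=a'\ell',\quad\omega'=b\omega\quad\text{(move left)}.$$
The configurations form a compact space in the product topology.

**Theorem 4 (known results).**

(a) [14] The first-order theory of the ordered field of real numbers has effective quantifier elimination and is decidable.

(b) [11] It is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts.

(c) [12] There is a Turing machine with four states, three symbols and no halting configuration that is *minimal*: every forward orbit is dense in the configuration space.

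(d) [15] There are $J\ge4$ and an integer polynomial $D(e,t)$, $t\in\mathbb Z_{0+}^J$, such that program $e$ enumerates $(t[1],\dots,t[4])$ if and only if $D(e,t)=0$ for some values of $t[5],\dots,t[J]$.

Tapes are coded by real numbers as in [16], [10]. The maps $g_a(s)=(2a+s)/(2\gamma)$ send $[0,1]$ onto disjoint subintervals. Put $\langle\omega\rangle=\lim_j g_{\omega_0}\circ\dots\circ g_{\omega_j}(0)$. Conversely, define an infinite word $\operatorname{dig}(s)$ for each $s\in[0,1]$ by the second rule in (3), with $\operatorname{dig}(s)=000\cdots$ if $s$ lies in none of the subintervals. Then
$$\langle a\omega\rangle=g_a(\langle\omega\rangle),\qquad\operatorname{dig}(g_a(s))=a\operatorname{dig}(s).\tag{3}$$

## III. Plants with Prescribed Uncontrollable Schedules

### A. Waiting for a Defect

The controllers constructed below apply no input until the schedule violates a given equation by at least $\delta$. They then cancel the state with a bounded gain. The following lemma bounds the growth during the wait.

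Let $\Delta:\Theta^L\to[0,\infty)$ and $a:\Theta\to\mathbb R$ be continuous. For a schedule, write
$$\Delta_k=\Delta(\theta_k,\dots,\theta_{k+L-1}),\qquad\Pi_k=|a(\theta_0)\cdots a(\theta_{k-1})|.$$
Call the schedule *exact* if $\Delta_k=0$ for all $k$.

**Lemma 5 (waiting time).**

(a) If no schedule is exact, there are $T$ and $\delta>0$ with $\max_{k<T}\Delta_k\ge\delta$ for every schedule.

(b) Suppose $\Pi_k\le C\rho^k$ for all $k$ and all exact schedules. Then for every $\rho'>\rho$ there are $\delta>0$ and $C'$ such that $\Pi_k\le C'\rho'^{\,k}$ whenever $\Delta_0,\dots,\Delta_{k-1}<\delta$.

***Proof:*** Let $\mathbb K_T$ be the set of schedules with $\Delta_k\le1/T$ for all $k<T$. These sets are compact and decreasing, and their intersection is the set of exact schedules. Hence any open set that contains all exact schedules contains $\mathbb K_T$ for large $T$. The empty set gives (a), with $\delta=1/T$.

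For (b), choose $T_0$ with $C\rho^{T_0}<\rho'^{\,T_0}$. Choose $T\ge T_0$ with $\mathbb K_T\subseteq\{\Pi_{T_0}<\rho'^{\,T_0}\}$, and put $\delta=1/T$. Cut the product $\Pi_k$ into blocks of length $T_0$. Each block that starts at a time $\le k-T$ is at most $\rho'^{\,T_0}$. Fewer than $T$ factors remain, and they are bounded. $\square$

### B. Chain Plants

Let $z(\theta),\varphi(\theta)\in\mathbb R^{n-1}$, $\lambda(\theta)\in\mathbb R$ and a matrix $\Gamma(\theta)$ with $n$ rows be affine in $\theta$. The associated *chain plant* is
$$A(\theta)=e_1\begin{bmatrix}\lambda&\varphi^\top\end{bmatrix},\qquad B(\theta)=\left[\begin{array}{c|c}\begin{matrix}-z^\top\\ I\end{matrix}&\Gamma\end{array}\right].\tag{4}$$
Put $c(\theta)^\top=[1\ \ z^\top]\,\Gamma$. The components of $c$ can be any functions of the form $\alpha(\theta)+z(\theta)^\top\beta(\theta)$ with affine $\alpha,\beta$. A subscript $k$ denotes evaluation at $\theta_k$. A finite or infinite parameter sequence is a **chain** if
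$$c_k=0,\qquad\varphi_{k+1}=\lambda_{k+1}z_k\tag{5}$$
wherever these terms are defined.

**Lemma 6 (chain plants).** Suppose that $\lambda(\theta)>0$ whenever $c(\theta)=0$, and that $\lambda$ is constant along each chain. Then $\mathcal P_M$ is rank deficient exactly if $\theta_0,\dots,\theta_{M-1}$ is a chain. Moreover:

(a) If $\Theta$ contains no infinite chain, then $M(\Theta)<\infty$, and a feedback $u_k=K(\theta_k,\theta_{k+1})x_k$ with bounded $K$ is deadbeat.

(b) Otherwise $M(\Theta)=\infty$ and $\rho_d(\Theta)=\lambda^\star$ for all $1\le d\le\infty$, where $\lambda^\star$ is the largest value of $\lambda$ on an infinite chain in $\Theta$.

***Proof:*** A nonzero row vector annihilates $B_k$ exactly if $c_k=0$ and the vector is a multiple of $[1\ \ z_k^\top]$. Its product with $A_k$ is then a nonzero multiple of $[\lambda_k\ \ \varphi_k^\top]\ne0$. This is proportional to $[1\ \ z_{k-1}^\top]$ exactly if $\varphi_k=\lambda_kz_{k-1}$. So (2) is solvable exactly along chains.

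Put $s_k=[\lambda_k\ \ \varphi_k^\top]x_k$ and $\varepsilon_k=\varphi_{k+1}-\lambda_{k+1}z_k$. Split $u_k=(u_k',u_k'')$ according to (4). For a threshold $\delta>0$, define a feedback as follows.

1. If $\|c_k\|\ge\delta$, take the least-norm input with $x_{k+1}=0$. Its gain is bounded, because $B$ has full row rank on the compact set $\{\theta\in\Theta:\|c(\theta)\|\ge\delta\}$.
2. If $\|c_k\|<\delta\le\|\varepsilon_k\|$, take $u_k''=0$ and $u_k'=-\lambda_{k+1}s_k\varepsilon_k/\|\varepsilon_k\|^2$. Then $s_{k+1}=\lambda_{k+1}s_k+\varepsilon_k^\top u_k'=0$.
3. Otherwise take $u_k=0$. Then $s_{k+1}=\lambda_{k+1}s_k$.

In every case, $u_k$ and $x_{k+1}$ are bounded multiples of $s_k$. So the state vanishes at most two steps after the first time at which $\Delta_k=\max(\|c_k\|,\|\varepsilon_k\|)$ reaches $\delta$. The exact schedules for this $\Delta$ are the infinite chains. Lemma 5(a) now bounds both the length of chains and the waiting time, which gives (a).

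In case (b), $\lambda^\star$ exists by compactness. During the wait, $s_k=\lambda_k\cdots\lambda_1s_0$. Lemma 5(b), applied with $a=\lambda$ to $\theta_1,\theta_2,\dots$, gives $\rho_1\le\lambda^\star$. Conversely, along an infinite chain with $\lambda=\lambda^\star$, every input yields
$$s_{k+1}=\lambda^\star[1\ \ z_k^\top]x_{k+1}=\lambda^\star(s_k+c_k^\top u_k'')=\lambda^\star s_k.\tag{6}$$
Taking $x_0=e_1$ gives $\rho_\infty\ge\lambda^\star$. $\square$

**Remark 7.** (a) In case (a), all sufficiently long products of closed-loop matrices vanish. Each additive disturbance is thus cancelled in a fixed number of steps, as in DRMPC. State and input constraints with the origin in their interior are met for all sufficiently small initial states and disturbances.

(b) In case (b) with $\lambda^\star>1$, there is a schedule along which every initial state outside a hyperplane diverges, by (6). No controller then has a region of attraction, valid for all schedules, with nonempty interior.

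(c) In case (a), exponential stability survives a small error $\epsilon$ in the prediction of $\theta_{k+1}$. With the threshold $\delta/2$, rule 1 or rule 2 still applies at least once in every $T$ steps, and it multiplies $s_k$ by a factor of order $\epsilon$.

## IV. Recursions That Perform an Exhaustive Search

Throughout this section, the machine is the one of Theorem 4(c), so $\gamma=3$.

**Lemma 8 (every word is read).** Let $w$ be a nonempty finite word. Every forward orbit contains a configuration in which $\omega$ begins with $w$, and from which the head later reaches the cell $|w|$ places to the right.

***Proof:*** The set of such configurations is open. By minimality it suffices to show that it is nonempty. Suppose it is empty.

By minimality and compactness, there is an $N_0$ such that every orbit reaches, within $N_0$ steps, a configuration in which $\omega$ begins with $w$. Hence the head never gets $N=N_0+|w|$ cells to the right of an earlier position. The cell $N$ places to the left of the head has therefore never been visited. Starting from the all-zero tape, that cell always contains $0$. This orbit is not dense, which is a contradiction. $\square$

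**Lemma 9 (exhaustive search).** There are absolute constants $\nu,l$ with the following property. From a description of an effectively closed set $\mathbb E\subseteq\mathbb I$, one can compute a rational $\beta$ and a map $\psi:\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R^l$ such that:

(a) Each component of $\psi(f,v)$ is a rational linear combination of terms $1$, $f[i]$, $v[i]$ and $v[i]v[j]$ with $i\ne j$.

(b) If $\psi(f,v)=0$, then $\|v\|_\infty\le\beta$ and $(v[1],v[2])=(f[1],f[2])\in\mathbb I$.

(c) Call an infinite sequence with $\psi(v_k,v_{k+1})=0$ for all $k\ge0$ a *solution*, and call $(v_0[1],v_0[2])$ its *label*. The set of all labels is $\mathbb E$.

(d) No solution is periodic.

***Proof:*** *Step 1: a polynomial test.* Let program $e$ enumerate the removed discs. For $t\in\mathbb Z_{0+}^J$, put
$$H(\xi,t)=\|(t[4]+1)\,\xi-(t[1],t[2])\|^2-t[3]\bigl(1-D(e,t)^2\bigr).$$
If $D(e,t)\ne0$, then $H\ge0$. If $D(e,t)=0$, then $H<0$ exactly on the corresponding disc. Let $\mu(t)$ be the vector of all monomials in $t$ up to the degree of $H$, and write $H(\xi,t)=h(\xi)^\top\mu(t)$. For $\xi\in\mathbb I$,
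$$\xi\in\mathbb E\iff h(\xi)^\top\mu(t)\ge0\quad\text{for all }t\in\mathbb Z_{0+}^J.\tag{7}$$

*Step 2: generating the test vectors.* As in other matrix encodings of Diophantine equations [17], there are invertible integer matrices $S_1,S_2$ with
$$S_1\mu(t)=\mu(t+e_1),\qquad S_2\mu(t)=\mu(t[2],\dots,t[J],t[1]).$$
Define
$$G_0(\eta)=\tfrac12\bigl(\mu(0)+\eta\bigr),\qquad G_a(\eta)=\frac{S_a\eta}{2\|S_a\|_\infty}\quad(a=1,2).$$
These maps are injective. They send the cube $\mathbb H=\{\eta:\|\eta\|_\infty\le1\}$ into itself and contract by the factor $1/2$. For a word $w=w_1\cdots w_j$, write $G_w=G_{w_1}\circ\dots\circ G_{w_j}$. For an infinite word $\omega$, let $V(\omega)$ be the limit of $G_w(0)$ over its prefixes $w$. Then $V(a\omega)=G_a(V(\omega))$. Two facts follow.

(i) *If $\xi\in\mathbb E$, then $h(\xi)^\top V(\omega)\ge0$ for all $\omega$.* Each $G_a$ preserves the closed convex cone generated by the vectors $\mu(t)$, so this follows from (7).

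(ii) *If $\xi\in\mathbb I\setminus\mathbb E$, then some word $w$ satisfies $h(\xi)^\top G_w(\eta)<0$ for all $\eta\in\mathbb H$.* Take $t$ violating (7). Increments and cyclic shifts lead from $0$ to $t$. So $G_{w'0}(0)$ is a positive multiple of $\mu(t)$ for some word $w'$ over $\{1,2\}$. The iterates of $G_1$ tend to $0$ uniformly on $\mathbb H$. Hence $w=w'01\cdots1$ works if the final block is long enough.

*Step 3: the search.* A *search state* is a tuple $\zeta=(\xi,q,a,X,Y,\eta)$, where $q$ is the number of a machine state, $a$ is a symbol, and
$$\xi\in\mathbb I,\qquad X,Y\in[0,1],\qquad\eta\in\mathbb H,\qquad h(\xi)^\top\eta\ge0.\tag{8}$$
Suppose that on $(q,a)$ the machine writes $b$ and enters state $q'$. A search state $\zeta'=(\xi,q',a',X',Y',\eta')$ is a *successor* of $\zeta$ if, according to the direction of the move,
$$\begin{aligned}X'&=g_b(X),&Y&=g_{a'}(Y'),&\eta&=G_{a'}(\eta')&&\text{(move right)},\\ X&=g_{a'}(X'),&Y'&=g_b(Y),&\eta'&=G_b(\eta)&&\text{(move left)}.\end{aligned}\tag{9}$$
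A *run* is an infinite sequence of successive search states. The claim is that a run with first component $\xi$ exists exactly if $\xi\in\mathbb E$.

If $\xi\in\mathbb E$, take any orbit of the machine and put $X=\langle\ell\rangle$, $Y=\langle\omega\rangle$ and $\eta=V(\omega)$. This is a run, by (3) and (i).

Conversely, consider any run. By (3), the configurations $(q,\operatorname{dig}X,a,\operatorname{dig}Y)$ form an orbit. A left move pushes a symbol $b$ onto $\omega$ and applies $G_b$ to $\eta$. The matching right move pops the same symbol. Since $G_b$ is injective, induction on the time between the two moves shows that the earlier value of $\eta$ is restored. It follows that if $\omega$ begins with $w$ at time $k$, and $k'$ is the first later time at which the head is $|w|$ cells further right, then $\eta_k=G_w(\eta_{k'})$.

If $\xi\notin\mathbb E$, take $w$ from (ii). Lemma 8 provides such times $k$ and $k'$. Then $h(\xi)^\top\eta_k<0$, which contradicts (8) and proves the claim. No run is periodic, because a periodic orbit is not dense.

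*Step 4: normal form.* The successor relation consists of the inequalities (8) for $\zeta$ and $\zeta'$, together with one of $36$ systems of affine equations, indexed by $(q,a,a')$. Replace each inequality $\iota_i\ge0$ by $\iota_i=\sigma_i^2$, with a new variable $\sigma_i$. Let $Q$ be $\sum_i(\iota_i-\sigma_i^2)^2$ plus the product, over the $36$ systems, of the sums of squared residuals. This is a polynomial in $\chi=(\zeta,\zeta',\sigma)$. Its real zero set is compact, has a computable bound, and projects onto the successor relation.

Let $v$ consist of $\chi$ and one further variable $v_\alpha$ for each monomial $\alpha$ in $\chi$ up to the degree of $Q=\sum_\alpha Q_\alpha\alpha$. Let $\psi(f,v)=0$ be the system
$$v_{\mathbf 1}=1,\qquad v_{\chi[i]\alpha}=\chi[i]\,v_\alpha,\qquad\sum_\alpha Q_\alpha v_\alpha=0,\qquad\zeta(v)=\zeta'(f),\qquad\xi(v)=\xi(f).$$
Here $\mathbf 1$ is the constant monomial, and $\zeta(\cdot),\zeta'(\cdot),\xi(\cdot)$ select components, with $\xi(v)=(v[1],v[2])$.

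Properties (a) and (b) hold by construction. Every run gives a solution, and every solution gives a run once its first element is dropped. This proves (c) and (d). All degrees and numbers of variables are bounded independently of $e$ and $\mathbb I$, and using these bounds throughout makes $\nu$ and $l$ absolute. $\square$

## V. System-Theoretical Analysis

### A. Certificates and the Case without Preview

Let $\mathcal G_d(T,\lambda,S)$ be the following statement, where $S$ is an invertible matrix: for some $C$, a controller with preview $d$ ensures
$$\|u_k\|\le C\|x_0\|\quad(k<T),\qquad\|Sx_T\|\le\lambda^T\|Sx_0\|$$
for all $x_0$ and schedules. Only $\theta_0,\dots,\theta_{T-1}$ matter here. So this is a first-order formula, in which each $u_k$ is quantified after the variables on which it may depend. If it holds with $\lambda>0$, then restarting the controller every $T$ steps achieves the rate $\lambda$.

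**Lemma 10 (one-sided computability).** Every rate $\rho_d(\Theta)$ is upper semicomputable. Every margin $r^\star\in(0,\infty)$ is lower semicomputable.

***Proof:*** If $\lambda>\rho_d$, then $\mathcal G_d(T,\lambda,I)$ holds for large $T$. So $\rho_d$ is the infimum of the positive rationals $\lambda$ for which this formula holds for some $T$. Similarly, $r^\star$ is the supremum of the rationals $r$ with $M(\Theta_r)\le M$ for some $M$. Both sets can be enumerated, by Theorem 4(a). $\square$

**Theorem 11 (computability without preview).** Let $d\in\{-1,0\}$.

(a) If the plant is deadbeat with preview $d$, then it is so in $n$ steps. This property is decidable.

(b) The number $\lambda_T=\inf\{\lambda>0:\mathcal G_d(T,\lambda,S)\text{ for some }S\}$ can be computed from the data, and
$$\rho_d\le\lambda_T\le n^{1/(2T)}\rho_d.$$

***Proof:*** Since $d\le0$, the state $x_k$ does not depend on $\theta_k,\theta_{k+1},\dots$. So the continuation of a controller from time $k$ is a controller for the initial state $x_k$, valid for all future schedules. Controllers for different initial states can also be superposed.

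(a) Let $\mathbb V_j$ be the subspace of initial states that can be steered to $0$ in $j$ steps, with inputs bounded over all schedules. A state is in $\mathbb V_{j+1}$ exactly if bounded admissible first inputs move it into $\mathbb V_j$. For the "if" part, superpose the controllers of a basis of $\mathbb V_j$. Hence $\mathbb V_j$ determines $\mathbb V_{j+1}$, and the increasing sequence is constant from $j=n$ on. The plant is deadbeat exactly if $\mathcal G_d(n,0,I)$ holds.

(b) Computability follows from Theorem 4(a), and $\rho_d\le\lambda_T$ was noted above. The other bound adapts the ellipsoid estimate for the joint spectral radius [18]. Let $\lambda$ be achievable, and put
$$W(x_0)=\inf_{\text{controllers}}\ \sup_{\text{schedules},\,k}\lambda^{-k}\bigl(\|x_k\|+\|u_k\|\bigr).$$
This is a norm, by superposition. A controller within a factor $1+\epsilon$ of the infimum gives $W(x_T)\le(1+\epsilon)\lambda^TW(x_0)$, by continuation. John's theorem provides $S$ with $\|Sx\|\le W(x)\le\sqrt n\,\|Sx\|$. Hence $\lambda_T^T\le(1+\epsilon)\sqrt n\,\lambda^T$. Let $\epsilon\to0$ and $\lambda\to\rho_d$. $\square$

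### B. The Case with Preview

**Theorem 12 (realization).** There are absolute constants $n,m,p$ with the following property. From a description of an effectively closed set $\mathbb E\subseteq\mathbb I$, one can compute a plant of these dimensions such that, for every $r\ge0$ and with
$$\mathbb E_r=\{\lambda:\ (r',\lambda)\in\mathbb E\text{ for some }r'\le r\},$$
the following statements hold.

(a) If $\mathbb E_r=\emptyset$, then $M(\Theta_r)<\infty$ and the plant is deadbeat on $\Theta_r$ with preview $1$.

(b) Otherwise $M(\Theta_r)=\infty$ and $\rho_d(\Theta_r)=\max\mathbb E_r$ for all $1\le d\le\infty$.

(c) $M(\Theta)<\infty$ for every finite set $\Theta\subset\mathbb R^p$. In particular, every pair $(A(\theta),B(\theta))$ is controllable.

***Proof:*** Take $\psi$ from Lemma 9. Consider the chain plant with
$$\theta=(v,f,\varphi)\in\mathbb R^{3\nu},\qquad z=v,\qquad\lambda=v[2],\qquad c=\bigl(\psi(f,v),\ \varphi-v[2]f\bigr).$$
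This $c$ has the required form by Lemma 9(a). By Lemma 9(b), $c=0$ implies $\lambda>0$. Conditions (5) are therefore equivalent to
$$\psi(f_k,v_k)=0,\qquad\varphi_k=v_k[2]f_k,\qquad f_{k+1}=v_k.$$
So $\lambda$ is constant along chains, and the $v$-components of an infinite chain form a solution. Conversely, a solution with its first element dropped gives an infinite chain with the same label and with all coordinates bounded by $\max(\beta,\beta^2)$.

Rescale all coordinates of $\theta$ except $v[1]$ so that this bound becomes $r_-$. Then $\Theta_r$ contains an infinite chain with label $(r',\lambda)$ exactly if $(r',\lambda)\in\mathbb E$ and $r'\le r$. Lemma 6 gives (a) and (b).

An infinite chain in a finite set repeats a value and hence yields a periodic chain. This is excluded by Lemma 9(d), which proves (c). $\square$

**Corollary 13 (margins and decay rates).**

(a) A positive real number is the margin of some plant if and only if it is lower semicomputable.

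(b) Let $1\le d\le\infty$. A positive real number equals $\rho_d(\Theta)$ for some plant and polytope if and only if it is upper semicomputable.

(c) There is a plant with an uncomputable margin $r^\star\in(1,2)$ that is deadbeat with preview $1$ on $\Theta_r$ for $r<r^\star$, and has $\rho_\infty(\Theta_r)=2$ for $r\ge r^\star$. No total computable function of the rational $r$ bounds $M(\Theta_r)$ for all $r<r^\star$.

(d) Fix rationals $\epsilon,\Lambda>0$. No algorithm distinguishes the plants that are deadbeat with preview $1$ on every box from the plants with $\rho_\infty(\Theta_\epsilon)=\Lambda$.

***Proof:*** Necessity in (a) and (b) is Lemma 10. For sufficiency, apply Theorem 12 to $\mathbb E=[\alpha,r_+]\times\{2\}$ and to $\mathbb E=\{1\}\times[\lambda_-,\alpha]$, respectively, with $\Theta=\Theta_1$ in the second case.

For (c), use the first set with an uncomputable $\alpha\in(1,2)$. By Theorem 4(a), a computable bound on $M(\Theta_r)$ would decide whether $r<r^\star$, which would make $r^\star$ computable.

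For (d), let $\mathbb E$ be empty if a given program halts, and $\{(\epsilon,\Lambda)\}$ otherwise. $\square$

By (d), no algorithm estimates the margin or the best rate of every plant within any fixed factor or any fixed additive error. Undecidability alone already occurs in small dimensions.

**Theorem 14 (three states).** Fix a rational $\Lambda>0$. There is a plant with $n=m=3$ and $p=7$ for which no algorithm, given a polytope $\Theta$, distinguishes the following cases:

(a) $M(\Theta)<\infty$, and the plant is deadbeat with preview $1$;

(b) $M(\Theta)=\infty$, and $\rho_\infty(\Theta)=\Lambda$.

***Proof:*** Take a Turing machine with $\gamma$ symbols and at least one transition. Following [10], it is first turned into a planar map $F$. For each symbol $a_0$ and each pair $(q,a)$ that has a transition, take the closed unit square with lower left corner $o=(2a_0,\ 4\gamma q+2a)$. If the transition writes $b$ and enters $q'$, define for $X,Y\in[0,1]$
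$$F\bigl(o+(X,Y)\bigr)=\begin{cases}\bigl(2b+g_{a_0}(X),\ \ 4\gamma q'+2\gamma Y\bigr)&\text{(move right)},\\ \bigl(2\gamma X,\ \ 4\gamma q'+2a_0+g_b(Y)\bigr)&\text{(move left)}.\end{cases}$$
Encode a configuration $(q,a_0\ell,a,\omega)$ by $X=\langle\ell\rangle$ and $Y=\langle\omega\rangle$, and decode with $\operatorname{dig}$. By (3), $F$ has an infinite orbit within the squares exactly if the machine has a non-halting configuration.

Denote the squares by $\mathbb S_i$ and their corners by $o_i$. Consider the chain plant with
$$\theta=(z,f,o,\tau)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb R,\qquad\lambda=\Lambda,\qquad\varphi=\Lambda f,\qquad c=\tau-o^\top z.$$
It does not depend on the machine. Let
$$\Theta=\operatorname{conv}\bigcup_i\bigl\{(z,F(z),o_i,o_i^\top z):z\in\mathbb S_i\bigr\}.$$
Each set in the union is a polytope. So any $\theta\in\Theta$ is a convex combination, with weights $t_i$, of one point from each set, say with first component $z^{(i)}\in\mathbb S_i$. Then
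$$c(\theta)=\sum_{i<j}t_it_j\,(o_i-o_j)^\top\bigl(z^{(i)}-z^{(j)}\bigr).$$
The corners are distinct and have even coordinates, and $z^{(i)}-z^{(j)}$ differs from $o_i-o_j$ by at most $1$ in each coordinate. Every inner product in the sum is therefore positive. So $c(\theta)=0$ exactly if $\theta$ lies in the union itself.

Condition (5) now reads $F(z_{k+1})=z_k$, so the finite chains are the reversed finite orbits. By compactness, an infinite chain exists exactly if an infinite orbit exists. Lemma 6 and Theorem 4(b) complete the proof. $\square$

### C. One Input and One Parameter

The chain plants have several inputs and an input matrix of varying rank. Neither feature is needed for uncomputability. Consider
$$x_{k+1}=\bigl(\bar A+\theta_kA^{(1)}\bigr)x_k+b\,u_k,\qquad\theta_k\in[0,1],\quad u_k\in\mathbb R.\tag{10}$$

**Theorem 15 (one input and one parameter).** There are absolute constants $n$ and $d_0$ such that the following hold for plants (10) of order $n$.

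(a) For every upper semicomputable $\rho>0$, some plant has $\rho_d=\rho$ for all $d_0\le d\le\infty$.

(b) Fix a rational $\Lambda>0$. No algorithm distinguishes the plants that are deadbeat with preview $d_0$ from those with $\rho_\infty\ge\Lambda$.

***Proof:*** *Step 1: tests.* Apply Lemma 9 to an effectively closed $\mathbb E\subseteq\{1\}\times[1,2]$, and denote labels by $(1,\lambda)$. Change each coordinate affinely so that $\psi(f,v)=0$ implies $v\in[0,1]^\nu$, with $1+v[2]=\lambda$. For each $i\ne2$, add a variable $\tilde v[i]$ and the equation $(1+v[i])(1+\tilde v[i])=2$, whose solution lies in $[0,1]$.

There are now $\nu'=2\nu-1$ variables and $l'=l+\nu-1$ multi-affine equations. They imply
$$\prod_{i=1}^{\nu'}(1+v[i])=2^{\nu-1}\lambda.\tag{11}$$
Put $N=3+2\nu'+2l'$. Write each equation as two inequalities, and pad the list with zeros. This gives multi-affine tests $t_j(f,v)\le0$ for $j=0,\dots,N-1$. Scale them so that $|t_j|\le1$ on the unit cube.

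*Step 2: a single equation.* A *frame* is the word
$$1\,1\,0\,(*\,0)^{\nu'}\,0\cdots0$$
of length $N$. Its wildcards $*$ hold one vector $v$. In the periodic repetition of the frame, the only adjacent nonzero letters are the pairs $11$. Hence two different shifts of this periodic word *conflict* in any $N$ consecutive positions: at some position one has $1$ and the other has $0$.

Let $L=3N$, and let *pattern* $j$ be the subword of length $L$ that starts at position $j\in\{0,\dots,N-1\}$ of a frame. For $\vartheta=(\vartheta_0,\dots,\vartheta_{L-1})\in[0,1]^L$, let $\pi_j(\vartheta)$ be the product of $\vartheta_i$ over the ones of pattern $j$ and of $1-\vartheta_i$ over its zeros. Let $t_j(\vartheta)$ be test $j$, applied to the wildcards of the first two complete frames of pattern $j$. Define the multi-affine polynomial
$$F=\sum_j\pi_jt_j+3(L+1)\,\kappa,\qquad\kappa=1-\sum_j\pi_j.$$
The claim is that if $F(\vartheta)=0$, then some $j$ satisfies
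$$\pi_j\ge1-(L+1)\kappa\ge\tfrac23,\qquad\pi_jt_j+2(L+1)\kappa\le0.\tag{12}$$

To see this, draw a binary word of independent bits with means $\vartheta_i$. It matches pattern $j$ with probability $\pi_j$, and no pattern with probability $\kappa\ge0$. Draw an independent second word, and turn the first into the second one position at a time. Each of the $L+1$ words along the way has the same distribution.

Words that match different patterns differ in at least three positions. So if all $L+1$ words match a pattern, they all match the same one. Therefore
$$\max_j\pi_j\ \ge\ \sum_j\pi_j^2\ \ge\ 1-(L+1)\kappa.$$
Let $j$ attain the maximum. The other $\pi_i$ sum to at most $(L+1)\kappa$, which gives the last inequality of (12). Also, $0=F\ge-1+3(L+1)\kappa$ gives the bound $2/3$. This proves the claim.

*Step 3: exact schedules.* Call a schedule exact if $F$ vanishes on all its windows of length $L$. Filling successive frames with a solution in the unit cube gives an exact schedule.

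Conversely, let a schedule be exact. By (12), each window matches a pattern after rounding. Consecutive windows overlap in at least $N$ positions, so their pattern numbers are consecutive modulo $N$. The schedule thus splits into frames. From the second complete frame on, each pair of consecutive frames is subjected to all $N$ tests, and (12) gives $t_j\le0$ for each. The wildcards therefore form a solution, and all these tests vanish. Then (12) forces $\kappa=0$ and $\pi_j=1$, so the zeros and ones of these frames are exact.

By (11), the product of $1+\theta_k$ over each complete frame from the third on equals $2^{\nu+1}\lambda$, where $(1,\lambda)\in\mathbb E$ is the label.

*Step 4: the plant.* Write $F=\sum_SF_S\prod_{i\in S}\vartheta_i$, where $S$ ranges over the subsets of $\{0,\dots,L-1\}$. The states are $y$ and $w^{i,S}$, for $0\le i\le L$ and $S\subseteq\{0,\dots,i-1\}$. With a rational $\Lambda>0$, let
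$$w^{0,\emptyset}_{k+1}=u_k,\qquad w^{i+1,S}_{k+1}=w^{i,S}_k,\qquad w^{i+1,S\cup\{i\}}_{k+1}=\theta_kw^{i,S}_k\qquad(i<L),$$
$$y_{k+1}=\Lambda(1+\theta_k)\,y_k+\sum_SF_S\,w^{L,S}_k.$$
This has the form (10), with $n=2^{L+1}$. The initial contents of $w$ disappear after $L+1$ steps, and for $k\ge0$,
$$y_{k+L+2}=\Lambda(1+\theta_{k+L+1})\,y_{k+L+1}+F(\theta_{k+1},\dots,\theta_{k+L})\,u_k.\tag{13}$$

Let $d_0=L+1$. The controller applies no input until the first $k$ with $|F(\theta_{k+1},\dots,\theta_{k+L})|\ge\delta$. At that time it knows $y_{k+L+1}$ and the coefficients in (13), and it chooses $u_k$ to make (13) vanish. All later inputs are zero, so $x_{k+L+2}=0$.

If $\mathbb E=\emptyset$, no schedule is exact. The controller is then deadbeat for a suitable $\delta$, by Lemma 5(a).

Otherwise, let $\tau$ be the largest $\lambda$ with $(1,\lambda)\in\mathbb E$, and put $\hat\rho=\Lambda(2^{\nu+1}\tau)^{1/N}$. By Step 3, Lemma 5(b) applies with $\Delta=|F|$, $a(\theta)=\Lambda(1+\theta)$ and the rate $\hat\rho$. Until the cancellation, $|y_k|$ is at most a constant times $\|x_0\|\prod_{i<k}a(\theta_i)$. Hence $\rho_{d_0}\le\hat\rho$. Now take an exact schedule with label $(1,\tau)$, and start from $y_0=1$, $w_0=0$. Then $y_k=\prod_{i<k}a(\theta_i)$ for all inputs, so $\rho_\infty\ge\hat\rho$.

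For (a), choose $\Lambda$ so that $\tau=(\rho/\Lambda)^N2^{-\nu-1}$ lies in $(1,2)$. This is not circular, because $N$ and $\nu$ are absolute constants. The number $\tau$ is upper semicomputable, and $\mathbb E=\{1\}\times[1,\tau]$ gives $\hat\rho=\rho$. For (b), let $\mathbb E$ be empty if a given program halts, and $\{(1,1)\}$ otherwise. $\square$

**Remark 16.** Theorem 15 concerns deadbeat controllers and decay rates. Its plants have redundant delay states and do not satisfy the rank condition of Definition 2.

### D. Generic Plants

The assumption $M\le n$ of [1] holds generically if there are more inputs than parameters. The same count is known from the generic observability of controlled nonlinear systems [19]. Here it leads to an exact horizon. A plant is now regarded as a point in the real vector space of its coefficients, with $p\ge1$.

**Theorem 17 (generic deadbeat horizon).** For $m>p$, let $M_0=\lceil n/(m-p)\rceil$.

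(a) If $m>p$, every plant outside a proper algebraic subset satisfies $M(\Theta)\le M_0$ for all $\Theta$.

(b) Let $\Theta$ have nonempty interior. If $m>p$, then $M(\Theta)=M_0$ on a nonempty open set of plants. If $m\le p$, then $M(\Theta)=\infty$ on a nonempty open set of plants.

***Proof:*** (a) Homogenize $A$ and $B$ to linear functions of $\vartheta\in\mathbb C^{p+1}$. The equations $y_M\mathcal P_M=0$ are homogeneous in $y_M$ and in each $\vartheta_k$. By the main theorem of elimination theory, the complex plants for which they have a solution with all these vectors nonzero form an algebraic set. It suffices to find one plant outside this set for $M=M_0$.

Identify row vectors $y$ with polynomials in $s$ of degree less than $n$, and $\vartheta$ with a polynomial of degree at most $p$. Let $\sigma=(s-1)^{m-p}$. Define $yA(\vartheta)$ and $yB(\vartheta)$ as the quotient and the remainder of $y\vartheta$ on division by $s^p\sigma$. Then (2) gives
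$$y_M\,\vartheta_{M-1}\cdots\vartheta_0=(s^p\sigma)^M\,y_0.$$
The left side is nonzero. Comparing degrees gives $n-1+Mp\ge Mm$, which fails for $M=M_0$.

(b) After a translation, $0$ is an interior point of $\Theta$. Let $m>p$ and $M=M_0-1$, and assume $M\ge1$, since otherwise (a) suffices. Use the plant above with $\vartheta=s^p+\sum_i\theta[i]s^{i-1}$. Since $M(m-p)<n$, equations (2) have the solution $\theta_k=0$, $y_k=\sigma^k$.

Consider the map from $(y_M,\theta_0,\dots,\theta_{M-1})$ to the remainders $b_k=y_{k+1}B_k$. With dots denoting variations, its derivative at this solution is determined by
$$s^p\dot y_{k+1}+\sigma^{k+1}\dot\vartheta_k=s^p\sigma\,\dot y_k+\dot b_k.$$
Prescribe any $\dot b_k$ of degree less than $m$, and put $\dot y_0=0$. If $\deg\dot y_k<k(m-p)$, the right side has degree less than $p+(k+1)(m-p)$. As $s^p$ and $\sigma^{k+1}$ are coprime, there is a solution with $\deg\dot\vartheta_k<p$ and $\deg\dot y_{k+1}<(k+1)(m-p)$. So the derivative is surjective.

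By the implicit function theorem, (2) remains solvable in $\Theta$ for all nearby plants. These satisfy $M(\Theta)\ge M_0$, with equality outside the algebraic set of (a).

If $m\le p$, take $A=2e_1e_1^\top$ and $B(\theta)=e_1(\theta[1],\dots,\theta[m])$. For nearby plants and small $\theta$, there is a simple eigenvalue near $2$ with a smoothly varying left eigenvector $y$. The derivative of $yB(\theta)$ with respect to $\theta$ is surjective. So $yB(\theta)=0$ keeps a solution in $\Theta$, and the corresponding constant schedule is uncontrollable. $\square$

## VI. Numerical Example

A small chain plant shows how the horizon can diverge although every finite grid of parameter values passes the rank test. Let $\theta=(\theta_1,\theta_2)$ and
$$A(\theta)=\begin{bmatrix}2&\frac{6\theta_1-8\theta_2}{5}&\frac{8\theta_1+6\theta_2}{5}\\0&0&0\\0&0&0\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}-\theta_1&-\theta_2&1\\1&0&-\theta_1\\0&1&-\theta_2\end{bmatrix}.$$
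Here $z=\theta$, $\lambda=2$ and $c=1-\|\theta\|^2$. The chains move on the unit circle in steps of $\arccos(3/5)\approx53.13^\circ$, which is an irrational multiple of $\pi$. No chain repeats a value, so every finite parameter set has a finite deadbeat horizon.

By Lemma 6, $M(\Theta_r)$ exceeds the length of the longest chain in $\Theta_r$ by one. For $r<1$, a chain of $j$ points fits into $\Theta_r$ exactly if the first $j$ multiples of the step angle, taken modulo $90^\circ$, leave a gap of at least $2\arccos r$. This gives the following values.

| $r$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|---|
| $M(\Theta_r)$ | 1 | 2 | 3 | 5 | 12 | $\infty$ |

For every $r<1$, the plant is deadbeat with one step of preview. At $r=1$, the best rate jumps from $0$ to $2$, for any preview $d\ge1$. In Corollary 13(c), the same jump takes place at an uncomputable range.

## VII. Conclusion

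For affine LPV systems with rational data and arbitrary parameter variation, one step of exact preview changes what a design procedure can determine. A search over horizons eventually certifies every range below the margin and every rate above the optimum. No procedure can bound the remaining conservatism to arbitrary accuracy, even for certain fixed plants, since every positive number with such one-sided approximations occurs. Tests of frozen parameters or finite grids do not close this gap.

Complete answers remain available without preview. For generic plants with more inputs than parameters, the horizon $\lceil n/(m-p)\rceil$ suffices over any range.

The negative results use specially constructed plants, and they are not claimed to persist under perturbations of the system matrices. Plants with two states, prescribed bounds on the parameter rate, and a prescribed positive prediction error are not settled here.
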